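Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# On the Minimizer Selected by a Least-Distance Programming Procedure for Pseudoconvex Problems

**Abstract.** Xue proved that the Bazaraa–Goode procedure converges to some minimizer of a pseudoconvex function whenever one exists. We study how this minimizer depends on the starting point. For a Lipschitz gradient and a small constant step, the dependence is continuous. No further regularity holds in general, even for $C^\infty$ objectives with arbitrarily small Hessians. Every continuous map from a compact subset of $\mathbb R^m$ into $\mathbb R^l$ occurs as a restriction of the unit-step limit map of such an objective in dimension $m+l+1$. In every dimension $n\ge2$, one objective can violate a prescribed modulus of continuity at every point of an open set, for all constant steps in $(0,1]$ at once.

**Key Words.** Least-distance programming, gradient method, pseudoconvex functions, limit map, sensitivity, counterexamples.

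## 1. Introduction

We are concerned with the problem

$$(P)\qquad \text{minimize } f(x),\quad x\in R=\{x\in\mathbb R^n\mid Ax=a,\ Bx\le b\}.$$

Here $f$ is continuously differentiable and pseudoconvex on $R$; that is, $f(x')<f(x)$ implies $\nabla f(x)^T(x'-x)<0$. We assume that the optimal set $R^*$ is nonempty, and write $f^*$ for the optimal value.

The procedure of Bazaraa and Goode (Ref. 1) projects $x_k-\nabla f(x_k)$ onto a polyhedron $R_k\supset R$ given by the equalities and the nearly binding inequalities. Call the projection $x_k+d_k$. Then $x_{k+1}=x_k+h_kd_k$, where a feasible trial step, which we take to be at most 1, is halved until

$$f(x_{k+1})\le f(x_k)+\tfrac13h_k\nabla f(x_k)^Td_k. \tag{1}$$

Xue (Ref. 2, Theorem 2.5) showed that the iterates converge to a point of $R^*$, as they do for convex $f$. Similar theorems hold for steepest descent and gradient projection (Refs. 3–4). We ask whether the stability of the limit also carries over from the convex case.

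A line search can create discontinuities simply by switching between steps. To exclude this, suppose that $\nabla f$ is Lipschitz with constant $L\le1$, let $\Pi_R$ be the projection onto $R$, and put

$$G_h(x)=x+h[\Pi_R(x-\nabla f(x))-x],\qquad S_h(x)=\lim_{k\to\infty}G_h^k(x),\qquad 0<h\le1.$$

For convex $f$, the limit map $S_h$ is nonexpansive, because $G_h$ is (Ref. 5). For pseudoconvex $f$ on $\mathbb R^n$, the limit map of the gradient flow is also nonexpansive (Remark 2.1).

Section 2 shows that $S_h$ is continuous, and nonexpansive up to an additive term. Section 3 shows that both conclusions are essentially the best possible. Every continuous map between compact Euclidean sets is a restriction of some $S_1$ (Theorem 3.1). The additive term has the right order when $n\ge3$ (Corollary 3.1). When $n\ge2$, reducing the step does not restore any modulus of continuity (Theorem 3.2).

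Limit maps of smooth iterations are differentiable near a normally attracting manifold of fixed points (Ref. 6). Sensitive dependence is known for gradient steps too long to resolve the objective (Ref. 7) and for accelerated methods (Ref. 8). We know of no earlier result like those of Section 3 for short gradient steps on functions with convex level sets. Our construction borrows three general ideas: prescribing a function through its level sets (Ref. 9), viewing a discretization as a periodically forced flow (Ref. 10), and composing ever finer shears (Ref. 11).

**Remark 1.1.** In our examples, $R=\mathbb R^n$ and $L\le1$. A quadratic model along $d_k=-\nabla f(x_k)$, with the true slope and with curvature taken from a second difference of $f$, then decreases on $[0,1]$. A trial step obtained from this model and capped at 1 therefore equals 1, and it satisfies (1). So the procedure coincides with the iteration of $G_1$. Adding sufficiently wide bounds on the variables changes none of the orbits considered.

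## 2. Continuity Properties of the Limit

By a *run* we mean a sequence in $R$ with $x_{k+1}=x_k+h_kd_k$ and $0<h_k\le1$ that satisfies (1). A finite run is continued as a constant sequence. The first lemma is contained in Lemma 2.2 of Ref. 2.

**Lemma 2.1.** If $x\in R$ and $f(x)\le f(x_k)$, then

$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2+6[f(x_k)-f(x_{k+1})]. \tag{2}$$

**Proof.** The projection inequality gives $(d_k+\nabla f(x_k))^T(x_k+d_k-x)\le0$. Hence

$$\|x_{k+1}-x\|^2\le\|x_k-x\|^2-2h_k\nabla f(x_k)^Td_k-2h_k\nabla f(x_k)^T(x_k-x).$$

Since $f$ is quasiconvex, $\nabla f(x_k)^T(x_k-x)\ge0$. Now apply (1). □

**Theorem 2.1.**

(i) If two runs $\{x_k\}$, $\{x_k'\}$ converge to $\bar x,\bar x'\in R^*$, then

$$\|\bar x-\bar x'\|^2\le\|x_1-x_1'\|^2+6[f(x_1)+f(x_1')-2f^*]. \tag{3}$$

(ii) If $\nabla f$ is Lipschitz on $R$ with constant $L\le1$, then $S_h(x)$ exists, lies in $R^*$, and is continuous in $(x,h)\in R\times(0,1]$.

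**Proof.** (i) Start from the pair $(x_1,x_1')$, and repeatedly advance a member whose objective value is at least that of the other. Inequality (2) applies to each move. If one member eventually stops being advanced, its value is $f^*$, so it already equals the limit of its run. Thus the pair tends to $(\bar x,\bar x')$, and summing (2) gives (3).

(ii) Since $\nabla f(x_k)^Td_k\le-\|d_k\|^2$ and $hL\le1$, an orbit of $G_h$ satisfies (1), and $d_k\to0$. It is bounded, by (2) with $x\in R^*$. An accumulation point is fixed by $G_h$, so it is a Kuhn–Tucker point and hence optimal. Taking it as $x$ in (2) proves convergence.

Now apply (3) to the runs starting from $G_h^k(x)$ and $G_{h'}^k(x')$. For every $k$,

$$\limsup_{(x',h')\to(x,h)}\|S_{h'}(x')-S_h(x)\|^2\le12[f(G_h^k(x))-f^*].$$

The right side tends to zero as $k\to\infty$. □

**Remark 2.1.** For the flow $\dot x=-\nabla f(x)$ on $\mathbb R^n$, the additive term in (3) disappears. While the higher trajectory descends to the level of the other starting point, its distance from that point does not increase. Afterwards, parametrize both trajectories by their common value $c$. Then $dx/dc=\nabla f/\|\nabla f\|^2$, and quasiconvexity gives $d\|x-x'\|^2/dc\ge0$. This is the contraction property of Moreau's sweeping process (Ref. 12). The behavior found below is therefore caused entirely by discretization.

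## 3. Irregularity Properties of the Limit

From now on, $R=\mathbb R^n$, $n\ge2$, and $0<L\le1$. Smooth means $C^\infty$, and $\|\cdot\|_{C^r}$ is the largest supremum norm of a partial derivative of order at most $r$.

**Definition 3.1.** $\mathcal F(n,L)$ is the class of smooth pseudoconvex functions on $\mathbb R^n$ that attain their minimum and satisfy $\|\nabla^2f\|\le L$.

Write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. Our orbits descend almost vertically toward $t=0$ and pass alternately through two kinds of windows. In a *delay window*, the steps are so short that a slight bending of the level sets changes the crossing time by a prescribed function of $y$. In a *kick window*, the level sets tilt over a height shorter than one step, so the horizontal displacement depends on where the iterate lands.

Fix $W(y)=w(\|y\|)$, where $w$ is smooth, $w=0$ on $(-\infty,1]$, $w''>0$ on $(1,4)$, and $w''=0$ on $[4,\infty)$. Then $W$ is convex, its first and second derivatives are bounded, and its Hessian is positive definite for $2\le\|y\|\le3$. Fix a smooth $\chi(y)$ equal to 1 for $\|y\|\le2$ and to 0 for $\|y\|\ge3$. If $P$ is convex and sufficiently small in $C^2$ on $\|y\|\le3$, then $W+\chi P$ is convex.

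**Lemma 3.1.** There is $\kappa=\kappa(n,L)\in(0,1/100]$ with the following property. Suppose that:

(i) $Q(y,s)$ is smooth, $\|Q\|_{C^2}\le1/2$, and $W+Q(\cdot,s)$ is convex for every $s$;

(ii) $X(t)$ is smooth, zero for $t\le0$, positive for $t>0$, and $\|X\|_{C^1}\le\kappa$.

Let $t\mapsto t-v(t)$ be the time-one map of $\dot t=-X(t)$. Define $\tau=\tau(y,t)$ and $f$ by

$$\tau=t+W(y)+Q(y,\tau),\qquad f(y,t)=\int_0^{\tau}v(s)\,ds.$$

Then $f\in\mathcal F(n,L/2)$ and $f^*=0$. Moreover, $|v'|\le2\kappa$, $0<v(t)\le\kappa t$ for $t>0$, and

$$\nabla f(y,t)=\frac{v(\tau)}{1-\partial_sQ(y,\tau)}\,\big(\nabla_yQ(y,\tau),\,1\big),\qquad\|y\|\le1. \tag{4}$$

**Proof.** We have $X(t)\le\kappa\min\{t,1\}$ for $t>0$, and the derivative of the time-one map lies in $[e^{-\kappa},e^\kappa]$. This gives the stated bounds on $v$, together with $v\le\kappa$ and $v=0$ on $(-\infty,0]$.

The function $s-Q(y,s)$ has derivative at least $1/2$ in $s$. So $\tau$ is well defined and smooth, $\partial_t\tau>0$, and (4) holds. Also $\|\nabla\tau\|^2+\|\nabla^2\tau\|\le C_0$, with $C_0$ depending only on $n$. Hence $\|\nabla^2f\|\le2\kappa C_0$, which is at most $L/2$ for small $\kappa$.

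The set $\{\tau\le s\}=\{t+W(y)+Q(y,s)\le s\}$ is convex. If $f(x')<f(x)$, then $v(\tau(x))>0$ and $x'$ is interior to $\{\tau\le\tau(x)\}$. The nonzero vector $\nabla f(x)$ is an outer normal to this set at $x$, so $\nabla f(x)^T(x'-x)<0$. □

We build $X$ and $Q$ on the *blocks* $[2^{-j},2^{1-j}]$, $j\ge1$. Block $j$ contains a delay window and a kick window,

$$D_j=(1.6\cdot2^{-j},\,1.7\cdot2^{-j}),\qquad E_j=(c_j-\ell_j,\,c_j+\ell_j),$$

where $c_j=1.2\cdot2^{-j}$ and $\ell_j\le0.1\cdot2^{-j}$. We put $Q(y,s)=0$ when $s$ lies in no window.

Fix a smooth $\zeta$ with values in $[0,1]$, supported in $(1.4,1.9)$ and equal to 1 on $[1.5,1.8]$. Let $\zeta_j(t)=\zeta(2^jt)$. Fix a smooth, positive, nonconstant $\varphi_j$ equal to 1 outside a compact subset of $D_j$. For $t>0$, set

$$X(t)=\Big(1-\sum_j\zeta_j(t)\Big)c_0e^{-1/t}+\sum_j\sigma_j\zeta_j(t)\varphi_j(t). \tag{5}$$

The first term extends smoothly by zero to $t\le0$. We fix $c_0>0$ so that its $C^1$ norm is at most $\kappa/2$. The numbers $\sigma_j>0$ will be chosen later.

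The value $v(t)$ depends only on the restriction of $X$ to $[0.99t,t]$. Thus $v$ is already determined on $[1.1\cdot2^{-j},1.3\cdot2^{-j}]$, and the kick windows can be built first.

**Lemma 3.2.** Given $j$, a coordinate vector $e\in\mathbb R^{n-1}$, and $\eta>0$, we can choose $\ell_j$, a number $\varepsilon_j\in(0,\eta]$, and a smooth $Q$ with compact support in $\mathbb R^{n-1}\times E_j$, such that:

(i) $\|Q\|_{C^{j+1}}\le2^{-j}$, each $W+Q(\cdot,s)$ is convex, and $\|\nabla_yQ\|\le\eta$ for $\|y\|\le1$;

(ii) if $1/j\le h\le1$, $\|y\|\le1$, and $t\in E_j$, then $G_h(y,t)$ lies below $E_j$;

(iii) there is a smooth function $T_j(y,\xi)\in E_j$, defined for $\|y\|\le1$ and $|\xi|\le\varepsilon_j$, such that the step of $G_h$ from $(y,T_j(y,\xi))$ changes $y$ to $y+h\xi e$.

**Proof.** Take $\ell_j$ so small that $v\ge4j\ell_j$ on $E_j$. Take a smooth $\beta$, compactly supported in $E_j$, with $|\beta|\le1$ and $\beta(s)=(s-c_j)/\ell_j$ for $|s-c_j|\le\ell_j/2$. Put

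$$Q(y,s)=\mu\beta(s)\chi(y)\,e^Ty.$$

For small $\mu>0$, (i) holds. If $\|y\|\le1$ and $t\in E_j$, then $\tau\in E_j$. By (4), the step lowers $t$ by at least $\frac23hv(\tau)>2\ell_j$, which proves (ii).

The same step changes $y$ by $h\Delta(y,t)e$, where

$$\Delta(y,t)=-\frac{\mu\beta(\tau)v(\tau)}{1-\mu\beta'(\tau)e^Ty}.$$

We have $\Delta(y,c_j)=0$, and $\Delta/\mu\to-\beta v$ in $C^1$ as $\mu\to0$. For $|t-c_j|\le\ell_j/2$, we have $(\beta v)'\ge3$. So $\partial_t\Delta<0$ there when $\mu$ is small. Fix such a $\mu$, and obtain $T_j$ by solving $\Delta(y,t)=\xi$ for small $|\xi|$. □

Given coordinate vectors $e(j)$, put $\eta_0=1/4$. For $j=1,2,\dots$, apply Lemma 3.2 with $e=e(j)$ and $\eta=\eta_{j-1}$, and put

$$\eta_j=\varepsilon_j/(4j).$$

Both $\varepsilon_j$ and $\eta_j$ decrease to zero.

We next define the delay windows. Since $(1/\varphi_j)'$ takes both signs, there are smooth $\alpha_1,\alpha_2\ge0$, compactly supported in $D_j$, with

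$$2\int\alpha_1(1/\varphi_j)'\,ds=1,\qquad2\int\alpha_2(1/\varphi_j)'\,ds=-1.$$

Let $\psi_j(y)$ be any smooth function. Write $\psi_j=P_1-P_2$, where $P_2$ is a multiple of $\|y\|^2$ so large that $P_1$ and $P_2$ are convex on $\|y\|\le3$. For $s\in D_j$, put

$$Q(y,s)=\sigma_j\chi(y)P(y,s),\qquad P(y,s)=\alpha_1(s)P_1(y)+\alpha_2(s)P_2(y).$$

We always choose $\sigma_j$ after $\psi_j$, and so small that each $W+Q(\cdot,s)$ is convex and

$$\|\sigma_j\zeta_j\varphi_j\|_{C^j}\le2^{-j}\kappa,\qquad\|Q\|_{C^{j+1}}\le2^{-j},\qquad\|\nabla_yQ\|\le\eta_j,$$

the last two bounds being for $s\in D_j$. The series defining $X$ and $Q$ then converge in every $C^r$. The windows are disjoint, so Lemma 3.1 applies. Whatever the choice of the pairs $(\psi_j,\sigma_j)$, the resulting $f$ has the following three properties.

**(A)** Let $\|y\|\le1$. If $t$ lies in a window, then $\tau$ lies in the same window. Otherwise $\tau=t$, and the step is *free*:

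$$G_h(y,t)=(y,\,t-hv(t)).$$

A step from block $j$ lowers $t$ by at most $2\kappa\tau\le0.04\cdot2^{-j}$.

**(B)** By (4), $\|y_{k+1}-y_k\|=\|\nabla_yQ\|\,(t_k-t_{k+1})$. All windows lie in $(0,1)$. Hence an orbit with $\|y_1\|\le1/4$ and $t_1\ge1$ stays in $\|y\|\le1/2$, and $t_k\downarrow0$. Its steps from $D_j$ move $y$ by at most $\eta_j$ in total. The same is true of all its steps from below $E_j$.

**(C)** On the set $\|y\|\le1$, $t\ge2^{-j}$, the gradient $\nabla f$ does not depend on the pairs $(\psi_i,\sigma_i)$ with $i>j$. By (A), each orbit in (B) has an iterate strictly between $E_j$ and the height $2^{-j}$.

**Lemma 3.3.** Fix $j$ and $\psi_j$. Let $1/j\le h\le1$ and $(\hat y,\hat t)=G_h^k(y,t)$, where

$$\|y\|\le1/2,\qquad1.7\le2^jt\le1.8,\qquad1.55\le2^j\hat t\le1.6.$$

Then, as $\sigma_j\to0$,

$$\hat y=y+O(\sigma_j),\qquad kh=\int_{\hat t}^{t}\frac{ds}{X(s)}+\psi_j(y)+O(\sigma_j). \tag{6}$$

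The remainders, and their first derivatives in $(y,t)$ with $k$ held fixed, are uniformly $O(\sigma_j)$.

**Proof.** Drop the index $j$ from $\sigma$, $\varphi$ and $\psi$. In the strip traversed, $t-v(t)$ is the time-$\sigma$ map of $\dot t=-\varphi(t)$. Hence

$$v=\sigma\varphi-\tfrac12\sigma^2\varphi\varphi'+O(\sigma^3),\qquad\tau=t+\sigma P(y,t)+O(\sigma^2).$$

All functions involved are smooth in $(y,t,h,\sigma)$ up to $\sigma=0$, so the one-step expansions in this proof also hold after differentiation in $(y,t)$. Put $F=\partial_t(\varphi P)$. By (4), one step leads to

$$y_+=y+O(\sigma^2),\qquad t_+=t-h\sigma\varphi+h\sigma^2\big(\tfrac12\varphi\varphi'-F\big)+O(\sigma^3). \tag{7}$$

Let $\Psi'=1/\varphi$. Taylor's formula gives

$$\Psi(t_+)-\Psi(t)=-h\sigma+h\sigma^2\big[\tfrac12(1-h)\varphi'-F/\varphi\big]+O(\sigma^3).$$

To cancel the second-order term, define

$$Z(y,t)=\Psi(t)+\sigma H(y,t),\qquad H(y,t)=\tfrac12(1-h)\log\varphi(t)+\int_t^\infty\frac{F(y,s)}{\varphi(s)^2}\,ds.$$

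The expression in square brackets equals $\varphi\,\partial_tH$. Therefore

$$Z(y_+,t_+)=Z(y,t)-h\sigma+O(\sigma^3). \tag{8}$$

Above $D_j$, we have $H=0$. Below $D_j$, integration by parts gives

$$H=\int\frac{\partial_s(\varphi P)}{\varphi^2}\,ds=-2\int P\,(1/\varphi)'\,ds=-\psi(y).$$

By (7), $k=O(1/\sigma)$ and the Jacobian of $G_h$ is $I+O(\sigma)$. So the Jacobians of $G_h^i$, $i\le k$, are uniformly bounded. Summing (7) and (8) along the orbit yields

$$\hat y=y+O(\sigma),\qquad\Psi(\hat t)-\sigma\psi(\hat y)=\Psi(t)-kh\sigma+O(\sigma^2),$$

with the same estimates for first derivatives. Since $X=\sigma\varphi$ in the strip, division by $\sigma$ gives (6). □

We can now prescribe the limit map.

**Theorem 3.1.** Let $m,l\ge1$ and $n=m+l+1$. There is $C=C(n,L)$ with the following property. Let $K\subset\mathbb R^m$ be compact, let $g:K\to\mathbb R^l$ be continuous, and let $r>0$ bound $\|u\|$ and $\|g(u)\|$ on $K$. Then there is $f\in\mathcal F(n,L)$ such that, for every $u\in K$,

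$$S_1(u,0,Cr)=(0,g(u),0),\qquad f(u,0,Cr)-f^*\le C^2r^2.$$

**Proof.** Let $e(j)$ run cyclically through $e_1,\dots,e_{n-1}$. This fixes the numbers $\varepsilon_j$ in terms of $n$ and $L$. Put $C=2/\varepsilon_{n-1}$.

Replacing $f(x)$ by $\lambda^2f(x/\lambda)$ preserves $\mathcal F(n,L)$ and dilates all orbits by $\lambda$. We may therefore assume that $Cr=1$. By Tietze's theorem, followed by projection onto a ball, we may also assume that $K$ is the closed ball of radius $r$ about the origin. The bound on $f(u,0,1)$ is then clear. Put $\gamma(u)=(0,g(u))\in\mathbb R^{n-1}$.

Let $N(t)=\int_1^t ds/X(s)$. A free step of $G_1$ lowers $N$ by exactly 1. So both $y_k$ and the *phase*

$$\theta=N(t_k)+k$$

are constant between consecutive windows. For the orbit of $(u,0,1)$, let $y^j(u)$ and $\theta^j(u)$ be their values between $E_j$ and $D_{j+1}$. Put $y^0(u)=(u,0)$ and $\theta^0=1$. By (C), these functions are smooth near $K$ and do not depend on later blocks.

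We choose the pairs $(\psi_j,\sigma_j)$ inductively so that the following hold on $K$:

(a) for each $i\le m$, there is $\delta>0$ with $\|\delta^{-1}\nabla y^j_i-\nabla u_i\|<1/m$;

(b) for each $i\le n-1$, we have $|y_i^j-\gamma_i|<\varepsilon_{j'}$, where $j'$ is the first index greater than $j$ with $e(j')=e_i$.

Both conditions are open in $C^1(K)$, and both hold for $j=0$. By (a), the first $m$ components of $y^j$, suitably rescaled, have a Jacobian at distance less than 1 from the identity. Since $K$ is convex and compact, they define a diffeomorphism of a neighborhood of $K$ onto its image.

Suppose that (a) and (b) hold for $j-1$, and let $e(j)=e_i$. Choose a smooth function $z$ so close to $\gamma_i$ that

$$|z-\gamma_i|<\varepsilon_{j+n-1},\qquad|z-y_i^{j-1}|<\varepsilon_j\qquad\text{on }K.$$

If $i\le m$, take $z=\delta u_i$ with a small $\delta>0$. Put $\xi=z-y_i^{j-1}$. Then the map $y^{j-1}+\xi e_i$ satisfies (a) and (b) for $j$. It is enough to make $y^j$ close to this map in $C^1(K)$.

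On $E_j$, the function $N_j(t)=N(t)-N(c_j)$ does not depend on any of the $\sigma$'s. By the diffeomorphism property, there is a smooth $\psi_j$ with

$$\psi_j(y^{j-1}(u))=N_j\big(T_j(y^{j-1}(u),\xi(u))\big)-\theta^{j-1}(u),\qquad u\in K.$$

By (5), $N(c_j)$ is continuous in $\sigma_j$ and tends to $-\infty$ as $\sigma_j\to0$. Let $\sigma_j\to0$ through values for which $N(c_j)$ is an integer.

Apply Lemma 3.3 between an iterate just above $D_j$ and one just below it. Their indices may be taken locally constant in $u$. The upper iterate has bounded derivative in $u$, since the gradient of its height is $X\nabla\theta^{j-1}$. It follows that the values of $y$ and $\theta$ between $D_j$ and $E_j$ converge in $C^1(K)$ to

$$y^{j-1}\qquad\text{and}\qquad N_j\big(T_j(y^{j-1},\xi)\big).$$

Continue the orbit by free steps up to the index $k=-N(c_j)$. Its height then satisfies $N_j(t_k)=\theta$. Hence $t_k\to T_j(y^{j-1},\xi)$ in $C^1(K)$, and $t_k\in E_j$ for small $\sigma_j$. The preceding heights lie above $E_j$, because a free step from $E_j$ would leave $E_j$. So this continuation is the true orbit. Lemma 3.2 now gives

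$$y^j\to y^{j-1}+\xi e_i\quad\text{in }C^1(K).$$

A sufficiently small $\sigma_j$ completes the induction.

By (b), $y^j\to\gamma$ uniformly. By (B), $t_k\to0$. Thus $S_1(u,0,1)=(0,g(u),0)$. □

**Corollary 3.1.** Let $n\ge3$.

(i) For some $f\in\mathcal F(n,L)$, the map $S_1$ takes a line segment onto a cube of dimension $n-2$.

(ii) There is $c=c(n,L)>0$ such that, for all $\delta,\Gamma>0$, some $f\in\mathcal F(n,L)$ and some points $x,x'$ satisfy

$$\|x-x'\|\le\delta,\qquad f(x)+f(x')-2f^*=\Gamma,\qquad\|S_1(x)-S_1(x')\|^2\ge c\,\Gamma.$$

**Proof.** Take $m=1$. For (i), let $g$ be a Peano curve. For (ii), take $r=1$ and $K=\{0,\delta'\}$ with $0<\delta'\le1$, and let the two values of $g$ be opposite unit vectors. The sum $\Gamma_0$ of the two optimality gaps is at most $2C^2$. By (3), it is at least $1/2$. Dilating by $(\Gamma/\Gamma_0)^{1/2}$ gives the claim with $c=2/C^2$, provided that $\delta'\sqrt{2\Gamma}\le\delta$. □

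The function in Theorem 3.1 is tuned to the unit step. The last theorem shows that the loss of regularity needs no such tuning, and that it already occurs in the plane.

**Theorem 3.2.** Let $n\ge2$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$. There are $f\in\mathcal F(n,L)$ and a nonempty open set $U$ such that, for every $x\in U$ and every $h\in(0,1]$,

$$\limsup_{x'\to x}\frac{\|S_h(x')-S_h(x)\|}{\omega(\|x'-x\|)}=\infty,\qquad\limsup_{\substack{h'\to h\\ h'\le1}}\frac{\|S_{h'}(x)-S_h(x)\|}{\omega(|h'-h|)}=\infty.$$

**Proof.** Take $e(j)=e_1$ for all $j$, and let $U=\{\|y\|<1/8,\ 2<t<3\}$. Choose any permitted pair $(\psi_1,\sigma_1)$. Suppose that $j\ge2$ and that the earlier pairs have been chosen.

Consider the compact set of pairs $(x,h)$ with $\|y\|\le1/4$, $1\le t\le4$, and $1/j\le h\le1$. Let $Y(x,h)$ be the value of $y$ between $E_{j-1}$ and $D_j$. By (C), $Y$ is already determined, and the number of iterates of height at least $2^{1-j}$ has a uniform bound $k_0$.

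Locally, $Y$ is the horizontal component of a fixed power of $G_h$. So $Y$ is smooth. Since $\|\nabla^2f\|\le1/2$, the Jacobian of $G_h$ is nonsingular, and hence $\nabla_xY_1\ne0$. By compactness, we can choose $\rho\le\min\{1/8,1/j\}$ with $\omega(\rho)\le\eta_j/j$, and $c>0$, such that each $(x,h)\in U\times[1/j,1]$ is an endpoint of two segments:

(a) one leading to a pair $(x',h)$ with $\|x'-x\|=\rho$ and $Y_1(x',h)-Y_1(x,h)\ge c$;

(b) one leading to a pair $(x,h')$ with $|h'-h|=\rho$ and $h'\in[1/j,1]$.

We also take $\rho$ so small that $Y$ stays within $\eta_j$ of $Y(x,h)$ on both segments.

Put $\psi_j(y)=M\,e_1^Ty$, where $Mc\ge2k_0+12$. Let $\nu(x,h)$ be the number of iterates of height at least $c_j+\ell_j$. We claim that, for all small $\sigma_j$,

$$\Big|\nu(x,h)-\nu_0(h)-\frac{\Lambda}{h\sigma_j}-\frac{MY_1(x,h)}h\Big|\le k_0+5,\qquad\Lambda=\int_{D_j}\frac{ds}{\varphi_j}. \tag{9}$$

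Here $\nu_0(h)$ is nonincreasing in $h$. It depends on $\sigma_j$ but not on $x$.

To prove this, consider an interval $[p',p)$ that is entered and crossed by free steps. The map $t\mapsto t-hv(t)$ is increasing, and the first iterate below $p$ lies in $[p-hv(p),p)$. So the number of iterates in the interval differs by at most 1 from the corresponding number for the free orbit of $p$. The latter number is nonincreasing in $h$.

For small $\sigma_j$, this applies to the part of block $j$ above $D_j$, and to the part between $D_j$ and $E_j$. These two parts supply $\nu_0$. Near the ends of $D_j$, the steps are free and have length $h\sigma_j$. By (6), the number of iterates in $D_j$ therefore differs from $\Lambda/(h\sigma_j)+MY_1/h$ by at most 3. This proves (9).

By (9) and the choice of $M$, the values of $\nu$ at the ends of a segment of type (a) differ by at least 2. The same is true for type (b) once $\sigma_j$ is small enough, since $|1/h-1/h'|\ge\rho$. Fix such a $\sigma_j$. This completes the definition of $f$.

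Now take one of these segments. Let $k-2$ be the smaller of the values of $\nu$ at its ends. At one end, $t_k$ lies below $E_j$, by Lemma 3.2(ii). At the other end, it lies above $E_j$. So each of the two continuous functions $t_k-T_j(y_k,\pm\varepsilon_j)$ vanishes somewhere on the segment.

By Lemma 3.2(iii), the two corresponding orbits are displaced in the opposite directions $\pm e_1$, each by at least $\varepsilon_j/j=4\eta_j$. For each of them, the other contributions to the horizontal part of the limit, measured from $Y(x,h)$, total at most $3\eta_j$. They come from the variation of $Y$ along the segment, from $D_j$, and from the later blocks; see (B). The two limits are therefore at least $2\eta_j$ apart.

Consequently, one of these limits differs from $S_h(x)$ by at least $\eta_j\ge j\,\omega(\rho)$, although its data lie within $\rho\le1/j$ of $(x,h)$. This holds for both types of segment and all $j\ge\max\{2,1/h\}$. Both assertions follow. □

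**Remark 3.1.** The dimension in Theorem 3.2 cannot be lowered. On the real line, $G_h$ is nondecreasing and fixes $R^*$, so $S_h$ is the projection onto $R^*$. We do not claim that the dimension in Theorem 3.1 is minimal. Our functions are flat on $R^*$, and the construction does not cover real-analytic objectives.
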